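\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\VI}{V_{\mathrm{I}}}
\newcommand{\VB}{V_{\mathrm{B}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Damping Functions and the Limits of PageRank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fercoq, Akian, Bouhtou and Gaubert proved that PageRank can be maximized in polynomial time under local constraints on the links. We study how far this extends when the geometric law of the number of clicks of the surfer is replaced by any other fixed law $(\gamma_t)$. We assume that pages carry nonnegative rewards and keep at least one outlink. There are three cases. If $\gamma_t$ is proportional to $\alpha^t$ for $t\geq1$, the problem is polynomial. If this fails but $\gamma_t=\Theta(\alpha^t)$ for some $\alpha\in[0,1)$, it can be approximated within a constant factor, and it has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Both algorithms assume that $\alpha$ is rational. For every other law, including that of the heat kernel, approximation within any constant factor is NP-hard. We also give two settings in which it is essentially optimal to solve several PageRank problems and keep the best answer. For power laws with a rational exponent and uniform teleportation, as in TotalRank, the approximation threshold on $n$ pages is $\Theta(\log n)$. For mixtures of $k$ PageRanks with distinct rational damping factors, it is $k$ in the worst case over the weights. The lower bounds hold for the rank of a single page under uniform teleportation.
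\end{abstract}

\section{Introduction}

The PageRank of Brin and Page~\cite{BP} is the law of the position of a surfer who starts at a random page and follows random links for a geometrically distributed number of steps. Baeza-Yates, Boldi and Castillo~\cite{BBC} called \emph{functional rankings} the scores obtained by allowing this number to have another law, the \emph{damping function}.

Several such rankings have been proposed. TotalRank~\cite{Boldi} averages PageRank over all damping factors. Truncated PageRank~\cite{Becchetti} discards short paths in order to detect link spam. The heat kernel PageRank of Chung~\cite{Chung} uses a Poisson law. In the model of Constantine and Gleich~\cite{CG}, the damping factor varies from one surfer to another. Even stopping the power method after a fixed number of iterations changes the damping function.

The choice of links maximizing PageRank is well understood. Avrachenkov and Litvak~\cite{AL} treated one controlled page, and de Kerchove, Ninove and Van Dooren~\cite{KNV} described the optimal structure of a web site. In~\cite{CJB}, Cs\'aji, Jungers and Blondel maximized in polynomial time the rank of one page over a given set of optional links. In~\cite{FABG}, Fercoq, Akian, Bouhtou and Gaubert obtained polynomial time solvability for every linear utility under local constraints, for discrete as well as weighted links. Their proof rests on a Markov decision model, which is available because the geometric law is memoryless.

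Earlier hardness results for link optimization come from constraints that couple the decisions, such as mutual exclusion~\cite{CJB}, a global budget of links (see~\cite{OVZ,Gupta}), or the general polyhedral constraints of Fercoq's Perron vector problem~\cite{Fercoq}.

Non-geometric discounting has been studied in decision theory since Strotz~\cite{Strotz} related it to time inconsistency. Feinberg and Shwartz~\cite{FS} showed that stationary policies need not be optimal in a Markov decision process with several discount factors, and Feinberg~\cite{Feinberg} proved that finding the best one under constraints is NP-hard. The closest result to ours that we know of is due to Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi~\cite{Bahmani}. They proved NP-hardness of the threshold problem for stationary policies without constraints. Their reduction uses two specific discount factors and rewards of both signs. It sends short and long paths through the same state, where they call for different actions, and our constructions exploit this kind of conflict too. These works do not determine which damping functions are tractable, nor how well a rank can be approximated.

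Here we keep the local constraints of~\cite{FABG} and fix an arbitrary damping function $\gamma$. Rewards are nonnegative and attached to pages, and every page must keep an outlink. Our first main result, Theorem~\ref{thm:class}, divides the damping functions into three classes. The problem is polynomial when $\gamma$ is geometric from time $1$ on, and for every other $\gamma$ it has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$. A constant factor can be achieved when $\gamma_t=\Theta(\alpha^t)$ for some $\alpha\in[0,1)$, and for every other $\gamma$ every constant factor is NP-hard. The algorithms need a rational rate $\alpha$. The lower bounds need no monotonicity or computability of $\gamma$. Thus Theorem~4 of~\cite{FABG} extends to no other functional ranking, apart from a change of $\gamma_0$, and even a correction such as $\gamma_t\sim\alpha^t\log\log t$ rules out constant factors.

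Our second main result, Theorem~\ref{thm:power}, concerns $\gamma_t=\Theta((t+1)^{-\beta})$ with a rational $\beta>1$ and uniform teleportation. Running the algorithm of~\cite{FABG} for $O(\log n)$ damping factors gives the ratio $O(\log n)$, and we show that this order is optimal unless $\mathrm{P}=\mathrm{NP}$. Similarly, for a mixture of $k$ PageRanks with distinct rational damping factors, $k$ runs give the ratio $k$, while $k-\epsilon$ is NP-hard for suitable weights (Theorem~\ref{thm:mixture}).

The main tool is Theorem~\ref{thm:reduction}. It takes a small network in which it is useful to know by which arc the surfer arrived, and turns the value of this knowledge into a hardness factor. The reduction combines Label Cover with a family of pairwise independent partitions. This follows the use of partition systems by Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}, and their application to allocation problems in~\cite{KLMM}. The general idea of converting a gap into a hardness factor is familiar from Raghavendra's work~\cite{Rag}. We then show that two families of networks, stars and chains, account for all the damping functions of the third class.

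Section~\ref{sec:model} states the problems and Section~\ref{sec:algo} gives the constant factor algorithm. The reduction is built in Section~\ref{sec:reduction}. We prove the classification in Section~\ref{sec:class} and the two tight bounds in Section~\ref{sec:tight}.

\section{Link optimization problems}\label{sec:model}

\subsection{Functional rankings}

A \emph{damping function} is a sequence $\gamma=(\gamma_t)_{t\geq0}$ of nonnegative reals with sum $1$. Let $S$ be the stochastic matrix of a surfer following links on the pages $[n]=\{1,\dots,n\}$, and let $z$ be a stochastic row vector, the teleportation vector. The associated ranking is $\sum_t\gamma_tzS^t$. PageRank with damping factor $\alpha$ is the case $\gamma_t=(1-\alpha)\alpha^t$.

\begin{defn}
A damping function is \emph{geometric} with rate $\alpha\in[0,1)$ if $\gamma_{t+1}=\alpha\gamma_t$ for all $t\geq1$. It is \emph{nearly geometric} with rate $\alpha\in[0,1)$ if there are $T\geq1$ and $0<c\leq C$ such that
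\begin{equation}\label{eq:near}
c\,\alpha^t\leq\gamma_t\leq C\alpha^t,\qquad\forall t\geq T .
\end{equation}
\end{defn}

The nearly geometric functions of rate $0$ are those with finite support. We write $x\asymp y$ when each of $x,y$ is at most a constant times the other, the constants depending only on $\gamma$.

\subsection{Optimization of the rank}

We use the design constraints of~\cite{FABG}. Page $i$ has a set $\cO_i$ of \emph{obligatory} links and a disjoint set $\cF_i$ of \emph{facultative} links, not both empty. Other links are forbidden. Let $\cD_i$ be the set of uniform probability measures on the nonempty sets $J$ with $\cO_i\subseteq J\subseteq\cO_i\cup\cF_i$. Given a rational $z$ and a rational column vector $r\geq0$ of rewards, we maximize
\[
U(S)=\sum_{t\geq0}\gamma_t\,zS^tr .
\]
In the \emph{discrete problem}, a strategy is a matrix $S$ with $S_{i,\cdot}\in\cD_i$ for all $i$. In the \emph{continuous problem}, $S_{i,\cdot}$ ranges over a nonempty polytope $\cP_i$ of probability vectors, given by rational inequalities. The \emph{relaxation} of a discrete instance has $\cP_i=\co(\cD_i)$. This polytope is a simplex if $\cO_i=\emptyset$, and otherwise it is described by $O(n)$ inequalities~\cite[Theorem~1]{FABG}. The function $\gamma$ is fixed and is not part of the input.

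An instance is \emph{plain} if $z$ is uniform and $r$ is the indicator of a single page, the \emph{target}. An algorithm has \emph{ratio} $\rho$ if it returns a strategy whose utility is at least $1/\rho$ times the optimum. We say that $\gamma$ is \emph{hard within} $\rho$ if a polynomial time algorithm of ratio $\rho$, either for plain discrete instances or for their relaxations, would imply $\mathrm{P}=\mathrm{NP}$.

Define the monotone, positively homogeneous operator $\Phi$ by $(\Phi w)_i=\max_\nu\nu w$, where $\nu$ ranges over the admissible rows of page $i$. For $\alpha\in(0,1)$, let $v(S)=\sum_t\alpha^tS^tr$ be the mean reward before teleportation. We use the result of~\cite{FABG} in the following form, obtained by applying it with a uniform teleportation vector.

\begin{prop}[{\cite[Theorem~4 and Proposition~7]{FABG}}]\label{prop:fabg}
For rational $\alpha\in(0,1)$, in the discrete and continuous problems, one can compute in polynomial time a strategy $S^*$ such that $v=v(S^*)$ satisfies $v=r+\alpha\Phi v$ and $v\geq v(S)$ for every strategy $S$.
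\end{prop}

\section{Approximating the problem with nearly geometric damping}\label{sec:algo}

\subsection{Merging several objectives}

Surfers who reach a page at different times may call for different links. A bounded number of such demands can be met at once, up to a constant factor.

\begin{prop}\label{prop:merge}
Given nonnegative rational vectors $w^1,\dots,w^m$, one can compute in polynomial time a strategy $S$ such that $Sw^l\geq\Phi w^l/(m+1)$ for all $l\in[m]$.
\end{prop}
\begin{proof}
We treat each page $i$ separately. In the continuous problem, take the average of $m$ maximizing rows. In the discrete problem with $\cO_i=\emptyset$, link to one best page for each $w^l$.

Assume now that $o=|\cO_i|\geq1$. Let $J_l$ consist of the $\min(o,|\cF_i|)$ elements of $\cF_i$ with the largest values of $w^l$, and select the links of $J_1\cup\dots\cup J_m$. Write $w(J)=\sum_{j\in J}w_j$. The page has at most $(m+1)o$ links, so
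\[
(Sw^l)_i\geq\frac{w^l(\cO_i)+w^l(J_l)}{(m+1)o}.
\]
On the other hand, every $J\subseteq\cF_i$ satisfies
\[
\frac{w^l(\cO_i)+w^l(J)}{o+|J|}\leq\frac{w^l(\cO_i)}{o}+\frac{w^l(J)}{\max(o,|J|)}\leq\frac{w^l(\cO_i)+w^l(J_l)}{o}.\qedhere
\]
\end{proof}

\subsection{A constant factor algorithm}

Merging at every page may lose a constant factor per click, which is too much on long paths. We therefore merge only at the pages from which most of the reward is collected within a few clicks.

\begin{prop}\label{prop:tail}
Fix $T\geq1$ and a rational $\alpha\in(0,1)$. The function $W(S)=\sum_{t\geq T}\alpha^tzS^tr$ can be maximized in polynomial time with ratio $4(3T+1)^{2T}$.
\end{prop}
\begin{proof}
Let $S^*$ and $v$ be as in Proposition~\ref{prop:fabg}. Put $A=\alpha S^*$, $\Psi=\alpha\Phi$ and $\kappa=1/(3T+1)$. We have $\Psi v=Av\leq v$ and
\[
v=h+A^Tv,\qquad\text{where }h=\sum_{s<T}A^sr
\]
(all exponents in this proof are powers). Call page $i$ \emph{near} if $h_i>v_i/2$, and \emph{far} otherwise.

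Apply Proposition~\ref{prop:merge} to the $3T$ vectors $A^sr$, $A^sv$ and $\Psi^sv$, $0\leq s<T$. Let $\hat S$ use the resulting rows at near pages and the rows of $S^*$ at far pages, and put $\hat A=\alpha\hat S$. For each of these vectors $w$, we have $\hat Aw\geq\kappa\Psi w$ at near pages and $\hat Aw\geq\kappa Aw$ at all pages. By induction,
\begin{equation}\label{eq:dom}
\hat A^sr\geq\kappa^sA^sr,\qquad\hat A^sv\geq\kappa^sA^sv,\qquad0\leq s\leq T.
\end{equation}

We first show that $u=v(\hat S)-\kappa^Tv/2$ is nonnegative. By~\eqref{eq:dom}, $v(\hat S)\geq\kappa^Th$, so $u_i\geq0$ at near pages. At a far page, $u_i=(1-\kappa^T/2)r_i+(Au)_i\geq\alpha\min_ju_j$. As $\alpha<1$, the minimum of $u$ cannot be negative.

We next show by induction that $\hat A^sv\geq\kappa^s\Psi^sv/2$ for $0\leq s\leq T$. The case $s=0$ is clear. At a near page,
\[
(\hat A^sv)_i\geq\tfrac12\kappa^{s-1}(\hat A\Psi^{s-1}v)_i\geq\tfrac12\kappa^s(\Psi^sv)_i .
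\]
At a far page, $(A^sv)_i\geq(A^Tv)_i\geq v_i/2\geq(\Psi^sv)_i/2$, and we apply~\eqref{eq:dom}.

For every strategy $S$, we have $W(S)=z(\alpha S)^Tv(S)\leq z\Psi^Tv$. The two inequalities just proved give $W(\hat S)=z\hat A^Tv(\hat S)\geq\frac14\kappa^{2T}z\Psi^Tv$.
\end{proof}

\begin{prop}\label{prop:apx}
If $\gamma$ is nearly geometric with a rational rate, then the discrete and continuous problems have polynomial time algorithms of constant ratio.
\end{prop}
\begin{proof}
With $T$ as in~\eqref{eq:near}, we have $U\asymp\tilde U$, where
\[
\tilde U(S)=\sum_{t<T,\;\gamma_t>0}zS^tr+W(S),
\]
and $W=0$ if $\alpha=0$. Each of these at most $T+1$ terms can be maximized with a constant ratio. For $W$, this is Proposition~\ref{prop:tail}. For $zS^tr$, apply Proposition~\ref{prop:merge} to $r,\Phi r,\dots,\Phi^{t-1}r$. The resulting $\hat S$ satisfies $(t+1)^t\hat S^tr\geq\Phi^tr\geq S^tr$ for all $S$. Among the strategies so obtained, we return the best one for $\tilde U$, which can be evaluated in polynomial time.
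\end{proof}

\section{Reduction of Label Cover to link optimization}\label{sec:reduction}

\subsection{Informed and blind policies}

\begin{defn}
A \emph{network} is a finite acyclic multigraph whose nodes are a \emph{source} without incoming arcs, a \emph{goal} without outgoing arcs, and \emph{junctions}, each with at least one outgoing arc. Every arc $a$ has an integer length $\ell(a)\geq8$ and a weight $p(a)\in(0,1]$. The \emph{payoff} of a path $a_0,\dots,a_j$ from the source to the goal is
\[
p(a_0)\cdots p(a_j)\;\gamma_{\ell(a_0)+\dots+\ell(a_j)} .
\]
One walker starts on each arc leaving the source. The value of a policy is the sum of the expected payoffs of the walkers. A \emph{blind} policy gives one probability measure on the outgoing arcs of each junction. An \emph{informed} policy assigns an outgoing arc to each arc entering a junction. We denote by $\VB$ and $\VI$ the best values of blind and informed policies.
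\end{defn}

A blind policy can follow any prescribed path, so every payoff is at most $\VB$. When the weights are rational, the \emph{size} of the network is the sum of all lengths and of the denominators of all weights.

An instance $\cL$ of \emph{Label Cover} is a bipartite multigraph with a set $[R]$ of labels and, for each edge $e$ with left end $u(e)$ and right end $w(e)$, a possibly partial map $\Pi_e$ from $[R]$ to $[R]$. A labeling of the vertices satisfies $e$ if $\Pi_e$ sends the label of $u(e)$ to that of $w(e)$. The value $\val(\cL)$ is the largest fraction of edges satisfied by a labeling. We use the following result of Dinur and Steurer, which builds on~\cite{MR}.

\begin{prop}[{\cite[Corollary~1.4]{DS}}]\label{prop:ds}
For every $c>0$, given an instance $\cL$ of size $N$ with $R\leq N$, it is NP-hard to distinguish $\val(\cL)=1$ from $\val(\cL)\leq(\log N)^{-c}$.
\end{prop}

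Edge weights, which~\cite{DS} allows, can be replaced by polynomially many parallel edges. This preserves the value $1$ and changes other values by $O(1/N)$.

\subsection{A switch made of web pages}

Fix $\cL$ and a network with $m$ arcs. We replace each junction by a set of pages, which can route the surfer according to his incoming arc only if the webmaster finds a good labeling.

Let $q=2^h$ with $m\leq q<2m$, and give the arcs distinct codes $c(a)\in\{0,1\}^h$. Let $\mathbb{F}$ be the smallest field of characteristic $2$ with at least $\max(R,q)$ elements, and identify the labels with distinct elements of $\mathbb{F}$. For a label $b$ and $y=(y_1,y_2)\in\mathbb{F}^2$, let $\chi_b(y)$ consist of the first $h$ bits of $y_1+by_2$. When $y$ is uniform, the variables $\chi_b(y)$ are uniform and pairwise independent.

The \emph{switch} of a junction has a page $(w,y)$ for each right vertex $w$ and each $y\in\mathbb{F}^2$. This page has one facultative link for each outgoing arc of the junction, and no other link. The pages $(w,y)$ are shared by all incoming arcs. In addition, each incoming arc $a$ has the following pages, where $e$ is an edge, $u$ a left vertex and $\sigma$ a label.
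\begin{center}
\begin{tabular}{lll}
page & type of its links & pages pointed to\\\hline
entry page of $a$ & obligatory & $(a,e)$ for all edges $e$\\
$(a,e)$ & obligatory & $(a,u(e))$\\
$(a,u)$ & facultative & $(a,u,\sigma)$ for all labels $\sigma$\\
$(a,u,\sigma)$ & obligatory & $(a,e,\sigma)$ for all $e$ with $u(e)=u$\\
$(a,e,\sigma)$ & obligatory & $(w(e),y)$ for all $y$ with $\chi_{\Pi_e(\sigma)}(y)=c(a)$
\end{tabular}
\end{center}
If $\Pi_e(\sigma)$ is undefined, the last line uses all $y\in\mathbb{F}^2$. Isolated vertices of $\cL$ are discarded. A surfer at an entry page leaves the switch at his sixth click. Given a strategy, let $x(a'\mid a)$ be the probability that he leaves by the arc $a'$ when he starts from the entry page of $a$.

\begin{prop}\label{prop:switch}
If $\val(\cL)=1$, then for every map $\psi$ from incoming arcs to outgoing arcs, some discrete strategy has $x(\psi(a)\mid a)=1$ for all $a$. For every $\cL$ and every strategy of the relaxation, there is a probability measure $\bar x$ on the outgoing arcs such that
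\[
|x(a'\mid a)-\bar x(a')|\leq\sqrt{q\,\val(\cL)},\qquad\forall a,a' .
\]
\end{prop}
\begin{proof}
Let $(\sigma_u),(b_w)$ be a labeling satisfying all edges. Let $(a,u)$ point only to $(a,u,\sigma_u)$. If $\chi_{b_w}(y)$ is the code of an incoming arc $a$, let $(w,y)$ keep only the link of $\psi(a)$, and otherwise let it keep any link. A surfer entering by $a$ reaches a page $(w,y)$ with $\chi_{b_w}(y)=c(a)$, which proves the first assertion.

Now fix a strategy of the relaxation and an outgoing arc $a'$. Let $\varphi_w(y)\in[0,1]$ be the probability of the link of $a'$ at page $(w,y)$. Put $\bar x(a')=\E_e\E_y\varphi_{w(e)}(y)$, with $e$ and $y$ uniform. These numbers sum to $1$ over $a'$. Define
\[
\delta_w(b,c)=\E_y[\varphi_w\mid\chi_b=c]-\E_y\varphi_w,\qquad
\omega_w(b)=\frac1q\sum_c\delta_w(b,c)^2 .
\]
The number $\omega_w(b)$ is the squared norm of the orthogonal projection of $\varphi_w$ on the space of centered functions of $\chi_b$. By pairwise independence, these spaces are mutually orthogonal, so $\sum_b\omega_w(b)\leq\E_y\varphi_w^2\leq1$.

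Fix an incoming arc $a$. Label all vertices independently: draw $\sigma_u$ from the transition probabilities of page $(a,u)$, and give $w$ each label $b$ with probability at least $\omega_w(b)$. The edge $e$ of the page $(a,e,\sigma)$ visited by the surfer is uniform, and given $e$, the label $\sigma$ has the law of $\sigma_{u(e)}$. Taking $\delta$ and $\omega$ to be $0$ at an undefined label, we get
\[
x(a'\mid a)-\bar x(a')=\E\,\delta_{w(e)}\big(\Pi_e(\sigma_{u(e)}),c(a)\big).
\]
By Jensen's inequality and $\delta_w(b,c)^2\leq q\,\omega_w(b)$, the square of this quantity is at most $q\,\E\,\omega_{w(e)}(\Pi_e(\sigma_{u(e)}))$. The last expectation is at most the expected fraction of edges satisfied by the random labeling, hence at most $\val(\cL)$.
\end{proof}

\subsection{From networks to hard instances}

A \emph{sink} is a page whose only link is an obligatory link to itself.

\begin{thm}\label{thm:reduction}
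Consider a network with $m$ arcs and rational weights, an instance $\cL$ and an integer $Q\geq1$. In time polynomial in $Q$ and in the two sizes, one can build a plain instance with $n\leq n_0+mQ$ pages, where $n_0$ is independent of $Q$ and polynomial in the two sizes, such that:
\begin{enumerate}
\item[(a)] if $\val(\cL)=1$, some discrete strategy has $nU(S)\geq Q\VI$;
\item[(b)] every strategy of the relaxation has $nU(S)\leq Q\big(1+m^3\sqrt{2m\,\val(\cL)}\,\big)\VB+n_0$.
\end{enumerate}
Consequently, for every fixed network with real weights and $\VB>0$, the function $\gamma$ is hard within every $\rho<\VI/\VB$.
\end{thm}
\begin{proof}
Replace each junction by its switch, and the goal by the target page, which points only to a sink. An arc $a$ with $p(a)=K/D$ is represented with obligatory links as follows. Its \emph{first page} points to $D-K$ sinks and to $K$ further pages. These $K$ pages point to the beginning of a path of pages. If $a$ enters a junction, this path reaches the entry page of $a$ exactly $\ell(a)-6$ clicks after the first page. If $a$ enters the goal, it reaches the target after exactly $\ell(a)$ clicks. The facultative link of a page $(w,y)$ associated with $a'$ points to the first page of $a'$.

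Finally, replace the first page of each arc leaving the source by $Q$ copies with the same outlinks. Let $n_0$ be the number of pages other than these copies.

The quantity $nU(S)$ is the sum over all pages $i$ of $\sum_t\gamma_t(S^tr)_i$. Each of the $n_0$ other pages contributes between $0$ and $1$. A surfer on the first page of $a$ reaches the first page of the next arc, or the target, with probability $p(a)$ and in $\ell(a)$ clicks. Hence the copies contribute $Q$ times the total expected payoff of walkers who choose their arcs with the probabilities $x(a'\mid a)$. Assertion~(a) now follows from Proposition~\ref{prop:switch}.

For (b), compare these walkers with those of the blind policy formed by the measures $\bar x$. Put $\eta=\sqrt{2m\,\val(\cL)}$. At each junction, the two choices can be coupled so that they differ with probability at most $m\eta$. There are at most $m$ walkers, each meets at most $m$ junctions, and all payoffs lie in $[0,\VB]$. The total expected payoff is therefore at most $\VB+m^3\eta\VB$.

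For the last assertion, $\VI$ and $\VB$ are continuous in the weights, so we may assume that these are rational. Take $\cL$ from Proposition~\ref{prop:ds} with $c=1$, and $Q=Nn_0$. If $\val(\cL)=1$, an algorithm of ratio $\rho$ returns a strategy with $nU/Q\geq\VI/\rho>\VB$. In the other case, every strategy has $nU/Q\leq\VB+o(1)$. The ratio $n/Q$ is bounded and $U$ involves only a fixed finite set of values $\gamma_t$. Fixed rational approximations of these values thus suffice to separate the two cases.
\end{proof}

\section{Classification of the damping functions}\label{sec:class}

\subsection{Damping functions that are not geometric}

The paths of a network are too long to detect a departure from the geometric law at very small times. The following direct reduction covers these cases as well.

\begin{prop}\label{prop:noptas}
If $\gamma$ is not geometric, then it is hard within some $\rho>1$.
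\end{prop}
\begin{proof}
Put $g_t=(\gamma_t,\gamma_{t+1})$ for $t\geq1$. If all these vectors were on one line through the origin, $\gamma$ would be geometric. So there are $1\leq t<t'$ such that $g_t$ and $g_{t'}$ are linearly independent. As they are nonnegative, there are positive integers $D,D'$ such that one coordinate of $g_{t'}/D'-g_t/D$ is positive and the other negative. Indeed, it suffices to take $D/D'$ strictly between $\gamma_t/\gamma_{t'}$ and $\gamma_{t+1}/\gamma_{t'+1}$, which are distinct elements of $[0,\infty]$.

Let $\iota(G)$ denote the independence number of a graph $G=(V,E)$. There are constants $\Delta$ and $\eta>0$ such that, given $G$ of maximal degree at most $\Delta$ and an integer $k$, it is NP-hard to distinguish $\iota(G)\geq k$ from $\iota(G)\leq(1-\eta)k$~\cite{PY,ALMSS}. Since $\iota(G)\geq|V|/(\Delta+1)$, we may assume that $k\geq|V|/(\Delta+1)$.

Create a path of pages $\tau_{t'}\to\dots\to\tau_0$, where $\tau_0$ is the target and points to a sink. Add a page $\zeta$ with $D'$ obligatory links, one to $\tau_{t'-2}$ and the others to sinks. Each vertex of $G$ becomes a page with $D$ obligatory links, one to $\tau_{t-1}$ and the others to sinks, and one facultative link to $\zeta$.

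Consider the expected gains of a surfer who is on a vertex page at time $0$, and of one who is there at time $1$. They form the vector $g_t/D$ without the facultative link and $(g_t+g_{t'}/D')/(D+1)$ with it. The difference is $(g_{t'}/D'-g_t/D)/(D+1)$. We can thus name the two states of the page \emph{open} and \emph{closed} so that closing it increases the first gain by a constant $a>0$ and decreases the second by a constant $b>0$.

Fix an integer $K\geq a/b$. For each edge of $G$, create $K$ pages whose only links are facultative links to its two ends. If $X$ is the set of closed vertices and the edge pages choose optimally, then
\[
nU=C_G+a|X|-Kb\,e(X).
\]
Here $e(X)$ counts the edges inside $X$, and $C_G$ is the value when all vertices are open, so $0\leq C_G\leq n=O(|V|)$. Since $|X|-e(X)\leq\iota(G)$, the maximum is $C_G+a\,\iota(G)$. The relaxation has the same maximum: no controlled page is visited twice, so $U$ is affine in each row.

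The optimal values of $U\in[0,1]$ in the two cases are therefore separated by $a\eta k/n$, which is bounded below by a positive constant. As before, fixed approximations of finitely many $\gamma_t$ suffice to detect this gap.
\end{proof}

In the next two subsections, $\gamma$ is not nearly geometric, so its support is infinite. We put
\[
\alpha=\limsup_{t\to\infty}\gamma_t^{1/t}\in[0,1],\qquad f(t)=\gamma_t\alpha^{-t}\quad\text{if }\alpha>0 .
\]

\subsection{Star networks}

A \emph{star} has a single junction, $k$ arcs from the source to the junction with lengths $s_i$ and weights $p_i$, and $k$ arcs from the junction to the goal with lengths $t_j$ and weights $p'_j$. With $H_{ij}=p_ip'_j\gamma_{s_i+t_j}$, we have
\begin{equation}\label{eq:star}
\VI\geq\sum_iH_{ii},\qquad\VB=\max_j\sum_iH_{ij}.
\end{equation}
A common scaling of the weights of a star does not change $\VI/\VB$, so we may use arbitrary positive weights when we compute this ratio.

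\begin{prop}\label{prop:star}
If $\alpha>0$ and $f(t)\to0$, then $\VI/\VB$ is unbounded over stars.
\end{prop}
\begin{proof}
The function $F(t)=\max_{u\geq t}f(u)$ is positive and nonincreasing, and it tends to $0$. We claim that $\liminf_tF(t)^2/F(2t)=0$. Otherwise there are $K$ and $t_0\geq1$ with $F(2t)\leq KF(t)^2$ for $t\geq t_0$ and $KF(t_0)\leq1/2$. Then $KF(2^jt_0)\leq2^{-2^j}$ for all $j$. By monotonicity, $\limsup F(t)^{1/t}<1$, which contradicts $\limsup f(t)^{1/t}=1$.

Given $k$, we can therefore choose successively $s_1,\dots,s_k\geq8$ such that
\[
\frac{F(s_j)^2}{F(2s_j)}\leq\frac{F(2s_i)}{k^2},\qquad\forall i<j .
\]
Choose $t_j\geq s_j$ with $f(s_j+t_j)=F(2s_j)$, and put $p_i=\alpha^{-s_i}F(2s_i)^{-1/2}$ and $p'_j=\alpha^{-t_j}F(2s_j)^{-1/2}$. Then
\[
H_{ij}=\frac{f(s_i+t_j)}{\sqrt{F(2s_i)F(2s_j)}},
\]
and $H_{ii}=1$. If $i<j$, both $s_i+t_j$ and $s_j+t_i$ are at least $s_j$, so $H_{ij}$ and $H_{ji}$ are at most $1/k$. By~\eqref{eq:star}, $\VI/\VB\geq k/2$.
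\end{proof}

\subsection{Chain networks}

The previous argument needs large, almost diagonal submatrices of $(\gamma_{s+t})$. These do not exist when, for instance, $\gamma_t$ is proportional to $(t+1)\alpha^t$, because this matrix then has rank two. In the remaining cases we look instead for a delay that is worth taking exactly once.

\begin{prop}\label{prop:peak}
Assume that $\gamma$ is not nearly geometric, and that $\alpha=0$ or $f$ does not tend to $0$. For every integer $b_0\geq0$ and every $\xi\in(0,1)$, there are integers $b\geq b_0$, $d\geq1$ and a real $\theta>0$ such that the numbers $h_j=\theta^j\gamma_{b+jd}$, $j\geq0$, satisfy $h_1>0$ and $h_j\leq2\xi h_1$ for all $j\neq1$.
\end{prop}
\begin{proof}
It suffices to find $\lambda>0$ and $t>b\geq b_0$ such that $g(u)=\gamma_u\lambda^u$ satisfies
\begin{equation}\label{eq:peak}
g(t)>0,\qquad g(b)\leq\xi^2g(t),\qquad g(u)\leq2g(t)\quad\forall u\geq t .
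\end{equation}
Indeed, $d=t-b$ and $\theta=\xi\lambda^d$ then give $h_j=\lambda^{-b}\xi^jg(b+jd)$.

Suppose first that $\alpha=0$ or that $f$ is unbounded. Take $b=b_0$. For $0<\lambda<1/\alpha$, with $1/0=\infty$, the supremum $M(\lambda)=\sup_{u>b}\gamma_u\lambda^{u-b}$ is positive and attained. It tends to infinity as $\lambda$ increases to $1/\alpha$. Choose $\lambda$ with $\xi^2M(\lambda)\geq\gamma_b$, and let $t$ attain the supremum. Then~\eqref{eq:peak} holds.

Otherwise, $\mu=\limsup f$ is positive and finite. Then $\alpha<1$ because $\gamma_t\to0$, and $\liminf f=0$ because $\gamma$ is not nearly geometric. Take $\lambda=1/\alpha$, so that $g=f$. Choose $b\geq b_0$ such that $f(b)\leq2\xi^2\mu/3$ and $f(u)\leq4\mu/3$ for all $u\geq b$, and then $t>b$ with $f(t)\geq2\mu/3$.
\end{proof}

\begin{prop}\label{prop:chain}
Under the assumptions of Proposition~\ref{prop:peak}, $\VI/\VB$ is unbounded over networks.
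\end{prop}
\begin{proof}
Fix $k\geq2$ and apply Proposition~\ref{prop:peak} with $b_0=8k+8$ and $\xi=k^{-k-1}/2$. The network has junctions $1,\dots,k$, and node $k+1$ is the goal. For each $i\in[k]$, it has three arcs:
\begin{itemize}
\item a \emph{short} arc from $i$ to $i+1$, of length $8$ and weight $p$;
\item a \emph{long} arc from $i$ to $i+1$, of length $8+d$ and weight $p\,\theta k^{-i}$;
\item an arc from the source to $i$, of length $b-8(k-i+1)$ and weight $p_0k^ip^{-(k-i+1)}$.
\end{itemize}
We choose $p$, and then $p_0$, small enough for all weights to be at most $1$.

A walker who enters at junction $i$ and takes the long arcs at the set of junctions $J\subseteq\{i,\dots,k\}$ has payoff
\[
p_0\,h_{|J|}\,k^{\,i-\sum_{j\in J}j}.
\]
We take $p_0h_1$ as the unit. The payoff is $1$ if $J=\{i\}$. It is at most $1/k$ if $J=\{j\}$ with $j>i$, and at most $2\xi k^k=1/k$ if $|J|\neq1$.

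The informed policy that takes the long arc exactly when the walker comes from the source has value $k$. A blind policy that takes the long arc of junction $i$ with probability $x_i$ has value at most
\[
\sum_{i=1}^k\Big(x_i\prod_{j>i}(1-x_j)+\frac1k\Big)=2-\prod_{j=1}^k(1-x_j)\leq2 .
\]
Hence $\VI/\VB\geq k/2$.
\end{proof}

\subsection{The three classes}

\begin{thm}[Classification]\label{thm:class}
Let $\gamma$ be a damping function. The following holds for the discrete and continuous problems of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] If $\gamma$ is geometric with a rational rate, they can be solved in polynomial time.
\item[(ii)] If $\gamma$ is nearly geometric but not geometric, it is hard within some $\rho>1$. If moreover its rate is rational, a constant ratio can be achieved in polynomial time.
\item[(iii)] If $\gamma$ is not nearly geometric, it is hard within every constant.
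\end{enumerate}
\end{thm}
\begin{proof}
In case (i) with rate $\alpha>0$, we have $U(S)=(\gamma_0-\gamma_1/\alpha)zr+(\gamma_1/\alpha)zv(S)$, and Proposition~\ref{prop:fabg} applies. With rate $0$, $U(S)=\gamma_0zr+\gamma_1zSr$ is maximized row by row. Case (ii) follows from Propositions~\ref{prop:noptas} and~\ref{prop:apx}. In case (iii), Proposition~\ref{prop:star} or Proposition~\ref{prop:chain} applies, and we conclude by Theorem~\ref{thm:reduction}.
\end{proof}

\begin{example}
Class (ii) contains the truncated PageRank, for which $\gamma_t$ vanishes up to a time $T\geq1$ and is geometric afterwards. It also contains every finitely supported $\gamma$ that charges a time $t\geq2$, such as the one produced by $T\geq2$ iterations of the power method started at $z$. Class (iii) contains the heat kernel, $\gamma_t=e^{-\lambda}\lambda^t/t!$, for every $\lambda>0$. It also contains every $\gamma$ with $\gamma_t\asymp(t+1)^\beta\alpha^t$, where $0<\alpha<1$ and $\beta\neq0$.
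\end{example}

\section{Optimality of algorithms based on PageRank}\label{sec:tight}

\subsection{Power laws}

TotalRank has $\gamma_t=1/((t+1)(t+2))$, and HyperRank~\cite{BBC} has $\gamma_t$ proportional to $(t+1)^{-\beta}$. A damping factor with density proportional to $\alpha^{a-1}(1-\alpha)^{b-1}$ on $[0,1]$ gives $\gamma_t\asymp(t+1)^{-b-1}$.

\begin{thm}\label{thm:power}
Assume that $\gamma_t\asymp(t+1)^{-\beta}$ for all $t\geq0$, with a rational $\beta>1$. When $z$ is uniform, the discrete and continuous problems have polynomial time algorithms of ratio $O(\log n)$, which solve $O(\log n)$ PageRank optimization problems. Conversely, there is $c>0$ such that $\gamma$ is hard within $c\log n$, even if this ratio is required only for large $n$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Put $\alpha_j=1-2^{-j}$. We have
\[
\sum_{j\geq1}2^{-\beta j}\alpha_j^t\asymp(t+1)^{-\beta}.
\]
For the lower estimate, keep the term with $2^{j-1}\leq t+1<2^j$, for which $\alpha_j^t\geq1/4$. For the upper estimate, use $\alpha_j^t\leq2\exp(-(t+1)2^{-j})$ and the fact that $\sum_{j\in\mathbb{Z}}(x2^{-j})^\beta\exp(-x2^{-j})$ is bounded uniformly in $x>0$.

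It follows that $U\asymp\sum_{j\geq1}2^{-\beta j}U_j$, where $U_j(S)=\sum_t\alpha_j^tzS^tr$. Since $z$ is uniform, $zS^tr\leq\max_ir_i\leq n\,zr$, so $U_j\leq2^jn\,zr\leq2^jnU_1$. With $k=1+\lceil(\log_2n)/(\beta-1)\rceil$, the terms with $j>k$ therefore sum to $O(U_1)$, and
\[
U\asymp\sum_{j=1}^k2^{-\lfloor\beta j\rfloor}U_j .
\]
Compute a maximizer $S_j$ of each $U_j$, $j\leq k$, by Proposition~\ref{prop:fabg}. The one for which $2^{-\lfloor\beta j\rfloor}U_j(S_j)$ is largest achieves the ratio $O(k)$.

\emph{Lower bound.} Fix an integer $M\geq8$ such that $K=M^{\beta/2}$ is an integer. Take $\cL$ of size $N$ from Proposition~\ref{prop:ds} with exponent $8$, and now let $k=\lceil\log_2N\rceil$. Consider the star with $s_i=t_i=M^i$ and $p_i=p'_i=K^{i-k}$ for $i\in[k]$. It has $m=2k$ arcs and size $N^{O(1)}$. As $\gamma_{M^i+M^j}\asymp K^{-2\max(i,j)}$, we have
\[
H_{ij}\asymp K^{-2k}K^{-|i-j|}.
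\]
By~\eqref{eq:star}, $\VI\geq c_1kK^{-2k}$ and $\VB\leq c_2K^{-2k}$, where $c_1,c_2>0$ depend only on $\gamma$.

Apply Theorem~\ref{thm:reduction} with $Q=n_0K^{2k}$, so that $n\leq N^{O(1)}$. If $\val(\cL)=1$, some discrete strategy has $nU\geq c_1kn_0$. If $\val(\cL)\leq(\log N)^{-8}$, then $m^3\sqrt{2m\,\val(\cL)}\leq1$ for large $N$, and every strategy of the relaxation has $nU\leq(2c_2+1)n_0$. The gap is $\Omega(k)=\Omega(\log n)$. In this instance the target can be reached only at times less than $n$, so the utility of a given strategy can be evaluated in polynomial time up to a constant factor. For small $c$, an algorithm of ratio $c\log n$ thus separates the two cases.
\end{proof}

\subsection{Finitely many damping factors}

\begin{thm}\label{thm:mixture}
Let $0<\alpha_1<\dots<\alpha_k<1$ be rational, and let $\gamma_t=\sum_{l=1}^k\mu_l(1-\alpha_l)\alpha_l^t$, where $\mu$ is a positive rational probability vector. For every $\mu$, the discrete and continuous problems have polynomial time algorithms of ratio $k$. For every $\epsilon>0$, there is a $\mu$ for which $\gamma$ is hard within $k-\epsilon$.
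\end{thm}
\begin{proof}
The utility is a sum of $k$ nonnegative terms, each of which can be maximized by Proposition~\ref{prop:fabg}. The best of the $k$ maximizers achieves the ratio $k$.

For the lower bound, write $\gamma_t=\sum_lc_l\alpha_l^t$. Given an integer $s\geq8$, define positive rationals $c_l$ by $\sum_t\gamma_t=1$ and
\[
c_{l+1}\alpha_{l+1}^{(2l+1)s}=c_l\alpha_l^{(2l+1)s},\qquad1\leq l<k .
\]
At time $2is$, the ratio of term $l+1$ to term $l$ is $(\alpha_{l+1}/\alpha_l)^{(2i-2l-1)s}$. As $s\to\infty$, it tends to infinity if $l<i$ and to $0$ if $l\geq i$. Hence the Euclidean unit vector
\[
y^i=\gamma_{2is}^{-1/2}\big(\sqrt{c_l}\,\alpha_l^{is}\big)_{l\in[k]}
\]
tends to the $i$th vector of the canonical basis. The star with $s_i=t_i=is$ and $p_i=p'_i=\gamma_{2is}^{-1/2}$ has $H_{ij}=\langle y^i,y^j\rangle$, so $H$ tends to the identity matrix. By~\eqref{eq:star}, $\VI/\VB>k-\epsilon$ for large $s$, and Theorem~\ref{thm:reduction} applies.
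\end{proof}

\begin{remark}
In~\cite{FABG}, a page without obligatory links may also drop all its links, and the surfer then jumps according to $z$. Our lower bounds remain valid with this convention. Add isolated sinks to a hard instance until it has $n'$ pages. The contribution of the trajectories without jumps is multiplied by $n/n'$. A trajectory that jumps and later meets the target must start among the $n$ original pages and land among them at its first jump, which has probability at most $(n/n')^2$. All our gaps in $U$ are at least inverse polynomial in $n$, so a polynomial $n'$ makes this term negligible. We do not claim the discrete algorithm of Proposition~\ref{prop:apx} under this convention.
\end{remark}

\section*{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the polynomial time solvability proved in~\cite{FABG} holds for no damping function that is not geometric, and constant factor approximation requires a tail that is geometric up to bounded factors. For rational rates, both conditions are also sufficient in our model. For rational power laws with uniform teleportation, repeated PageRank optimization gives the best possible order of approximation, and for finite mixtures it gives the best ratio that is valid for all weights.

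We have not determined the best constant for a given function of class~(ii), nor the growth of the best ratio for the heat kernel. Our hard instances also contain pages without obligatory links. Whether the classification is the same when every page has an obligatory link is left open.

\end{document}
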